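# Exactly Optimal Algorithms for Calculating the Proximal Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate $x^*=(\nabla h+\lambda\partial f)^{-1}(\nabla h(x))$ with a prescribed number $N$ of subgradients of $f$. Suppose that $h$ is $\alpha$-strongly convex, that $f$ is $M$-Lipschitz on its closed domain, and that the subgradients received have norm at most $M$. Put $\mu=\alpha/\lambda$. With $\varepsilon$-subgradients, a first algorithm has squared error at most $M^2/(\mu(1+\sqrt N))^2+\varepsilon/\mu$. With exact subgradients, a second algorithm minimizes the proximal objective to within $\Gamma_NM^2/\mu$, where $\Gamma_N\sim\pi^2/(8N)$ is given by a trigonometric equation. Both bounds are exactly optimal for every $N$, the first provided $\varepsilon\le M^2/(2\mu)$: for the Euclidean kernel in dimension at least $2N+2$, no deterministic method guarantees less, even with function values.

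**Keywords:** convex optimization, Bregman proximal point, subgradient method, exact oracle complexity

## 1. Introduction

Let $f$ be a convex function on $\mathbb R^d$ with domain $C$, let $h$ be a differentiable convex kernel, and put $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. We study the problem

$$(Q):\qquad\text{find }x^*=(\nabla h+\lambda\partial f)^{-1}(\nabla h(x)).$$

Its solution minimizes $F=f+\lambda^{-1}D_h(\cdot,x)$.

Kabbadj [8, Theorems 2.3 and 3.1] proved that two projected $\varepsilon$-subgradient algorithms converge to $x^*$ when the subgradients are bounded and the steps and tolerances satisfy summability conditions. For strongly convex $h$, he obtained an error of order $N^{-1/2}$ after $N$ steps. For the Euclidean kernel, this order goes back to Bruck [1]; see also Williamson [13].

Suppose that $F$ is $\mu$-strongly convex, and let $M$ and $G$ bound the subgradients of $f$ and $F$ respectively. The best upper bound for $F-\min F$ that we know of is about $2G^2/(\mu N)$, attained by weighted averaging [9]; see also [5]. Last iterates can reach the same order [7, 10]. The classical example of Nemirovski and Yudin [11], presented in [2], gives a lower bound of about $M^2/(2\mu N)$. The order is thus known, but the constants differ by a factor of four.

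Exact complexities are known for other classes. These include Lipschitz convex functions [4, 15, 16] and, for the distance to the solution, smooth strongly convex functions [3] and Lipschitz functions with an error bound [12].

In this paper we find the exact dimension-free complexity of $(Q)$ for strongly convex kernels and $M$-Lipschitz $f$. With $N$ exact subgradients of norm at most $M$, the smallest errors that can be guaranteed are

$$\frac{M}{\mu(1+\sqrt N)}\quad\text{for the distance to }x^*,\qquad\qquad\Gamma_N\frac{M^2}{\mu}\quad\text{for }F-\min F.\tag{1}$$

Here

$$\Gamma_N=\tfrac12\cot^2\big((N+1)\theta_N\big),\qquad\sin\big((N+1)\theta_N\big)=\cos^{N+1}\theta_N,\qquad0<\theta_N<\frac{\pi}{2(N+1)}.\tag{2}$$

The root $\theta_N$ exists and is unique, because on this interval the left side increases from $0$ to $1$ and the right side decreases from $1$. To our knowledge, both values in (1) are new.

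We also show that Kabbadj's first algorithm, with new step sizes, lowers the constant $2$ above to $\pi^2/8$, which is best possible. Our second algorithm applies to kernels that are only strictly convex as well, but there it reduces to a known method.

The standing assumptions are those of [8]:

(i) $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $C=\operatorname{dom}f$ is closed.

(ii) $h$ is strictly convex and $C^1$ on an open convex set $S\supset C$. Also $x\in S$ and $\lambda>0$.

(iii) $(Q)$ has a solution $x^*$.

We fix $\alpha\ge0$ such that $h-\frac\alpha2\|\cdot\|^2$ is convex on $C$, and put $\mu=\alpha/\lambda$. The choice $\alpha=0$ is always allowed. We use the following notation and terms.

(a) $\chi_C$ is the indicator function of $C$, $P$ is the projection on $C$, and $\partial_\varepsilon f$ is the $\varepsilon$-subdifferential.

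(b) The data are *$M$-bounded* if $f$ is $M$-Lipschitz on $C$ and every $\varepsilon$-subgradient received has norm at most $M$.

(c) A *method with $N\ge1$ calls* knows $h,C,x,\lambda$ and the bounds on the data. It chooses $y_0,\dots,y_{N-1}\in C$ successively, receives $f(y_n)$ and an element of $\partial_\varepsilon f(y_n)$, and outputs $y_N$. Unless the method is called randomized, each $y_n$ is an arbitrary deterministic function of the earlier answers.

(d) The *Euclidean case* is $h=\frac\alpha2\|\cdot\|^2$ with $\alpha>0$ and $x=0$. Then $F=f+\frac\mu2\|\cdot\|^2$.

## 2. Study of an algorithm optimal for the distance

In Sections 2 and 3, $x_0$ is the minimizer of $D_h(\cdot,x)$ on $C$, so $x_0=x$ if $x\in C$. It exists because $D_h(\cdot,x)$ is continuous and, by strict convexity, grows at least linearly away from $x$. Put $R=\|x^*-x_0\|$ and

$$\psi=\lambda^{-1}D_h(\cdot,x)-\frac\mu2\|\cdot-x_0\|^2+\chi_C,\qquad P_\gamma=(I+\gamma\partial\psi)^{-1}\quad(\gamma>0).$$

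The function $\psi$ is proper, convex and lower semicontinuous, so $P_\gamma$ is a nonexpansive map from $\mathbb R^d$ into $C$. Evaluating it requires no call to $f$. For $h=\frac\alpha2\|\cdot\|^2$ and $x\in C$, it equals $P$. Remark 3.6 gives variants that use only $\nabla h$ and $P$ for every kernel.

In this section we suppose $\mu>0$.

**Algorithm $B_1(h)$**

1. Input: $\sigma>0$. Put $t_n=\sigma+n$ and $w_0=x_0$.
2. For $n=0,1,2,\dots$ do
3. $\quad$ choose $v_n\in\partial_{\varepsilon_n}f(x_n)$, with $\varepsilon_n\ge0$;
4. $\quad w_{n+1}=x_n-\dfrac{v_n}{\mu t_{n+1}}$;
5. $\quad x_{n+1}=P_{1/(\mu t_{n+1})}\left(\dfrac{x_0+t_{n+1}w_{n+1}}{t_{n+2}}\right)$.
6. End for. The output after $N$ calls is $w_N$.

Step 3 is possible if $\varepsilon_n>0$. If $f$ is $M$-Lipschitz on $C$, it has an $M$-Lipschitz convex extension to $\mathbb R^d$, and hence an exact subgradient of norm at most $M$ at every point of $C$. When a feasible output is wanted, $P(w_N)$ is at least as close to $x^*$ as $w_N$.

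In the proofs we translate the origin so that $x_0=0$. We write $\Phi=f+\psi$, so that $F=\Phi+\frac\mu2\|\cdot\|^2$.

**Lemma 2.1.** *Let $x_0=0$, $b\in\partial\psi(y)$ and $v\in\partial_\varepsilon f(y)$. Then, for any $\mu\ge0$,*

$$\langle b,y\rangle\ge0,\qquad v+b\in\partial_\varepsilon\Phi(y),\qquad\langle v+b+\mu x^*,y-x^*\rangle\ge-\varepsilon.$$

*Proof.* The origin minimizes $\psi+\frac\mu2\|\cdot\|^2$, so $0\in\partial\psi(0)$. Monotonicity of $\partial\psi$ gives the first claim. The second follows from the definitions. For the third, add the subgradient inequalities for $v+b\in\partial_\varepsilon\Phi(y)$ and $-\mu x^*\in\partial\Phi(x^*)$. $\square$

**Theorem 2.2.** *For every $N\ge1$, the algorithm $B_1(h)$ satisfies*

$$(N+\sigma)^2\|w_N-x^*\|^2\le(\sigma^2-N)R^2+\frac1{\mu^2}\sum_{n<N}\|v_n\|^2+\frac2\mu\sum_{n<N}t_{n+1}\varepsilon_n.\tag{3}$$

*In particular:*

*i. For fixed $\sigma$, $w_N\to x^*$ whenever $\sum_{n<N}\|v_n\|^2=o(N^2)$ and $\sum_{n<N}\varepsilon_n=o(N)$.*

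*ii. If $\sigma=\sqrt N$, $\|v_n\|\le M$ and $\varepsilon_n\le\varepsilon$, then*

$$\|w_N-x^*\|^2\le\frac{M^2}{\mu^2(1+\sqrt N)^2}+\frac\varepsilon\mu.\tag{4}$$

*Proof.* By step 5, there is $b_n\in\partial\psi(x_n)$ such that

$$x_n+\frac{b_n}{\mu t_n}=\frac{t_n}{t_{n+1}}w_n.$$

This also holds for $n=0$, with $b_0=0$. Put $Y=t_{n+1}(x_n-x^*)$. Then

$$t_n(w_n-x^*)=Y+x^*+\frac{t_{n+1}}{\mu t_n}b_n,\qquad Y+x^*=\frac{t_n}{t_{n+1}}Y+x_n.$$

Square the first identity and drop the term in $\|b_n\|^2$. The second identity and $\langle b_n,x_n\rangle\ge0$ then give

$$t_n^2\|w_n-x^*\|^2\ge\|Y\|^2+R^2+\frac2\mu\langle Y,\mu x^*+b_n\rangle.$$

By step 4,

$$t_{n+1}^2\|w_{n+1}-x^*\|^2=\|Y\|^2-\frac2\mu\langle Y,v_n\rangle+\frac{\|v_n\|^2}{\mu^2}.$$

Subtracting and applying Lemma 2.1, we get

$$t_{n+1}^2\|w_{n+1}-x^*\|^2-t_n^2\|w_n-x^*\|^2\le\frac{\|v_n\|^2}{\mu^2}-R^2+\frac{2t_{n+1}\varepsilon_n}{\mu}.$$

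Summation proves (3), and i follows. If $\sigma^2=N$, the term in $R$ vanishes and $2\sum_{n<N}t_{n+1}=2N\sigma+N^2+N=(N+\sigma)^2$. This proves (4). $\square$

To prove optimality we use a resisting oracle, as in [11, 4, 3]. The slopes in the classical example are orthogonal, whereas we choose the angles between them.

Let $\tau_0,\dots,\tau_{N-1}\in[0,1)$, $m_0=1$ and $m_{n+1}=m_n\sqrt{1-\tau_n^2}$. For orthonormal vectors $e_0,\dots,e_N$, put

$$p_n=\sum_{i<n}\tau_im_ie_i,\qquad g_n=p_n+m_ne_n\qquad(0\le n\le N).$$

Direct calculation gives

$$\|p_n\|^2=1-m_n^2,\qquad\|g_n\|=1,\qquad\langle g_i,g_n\rangle=\langle g_i,p_n\rangle=1-m_i^2(1-\tau_i)\quad(i<n).\tag{5}$$

Given $\beta,\varepsilon\ge0$ and $\ell\in\mathbb R\cup\{-\infty\}$, define

$$f(y)=\max\Big\{\max_{k<N}M\langle g_k,y\rangle,\ \ M\langle p_N+\beta e_N,y\rangle+\varepsilon,\ \ \ell\Big\}.\tag{6}$$

**Lemma 2.3.** *Let $d\ge2N+2$, and fix the numbers $\tau_n,\beta,\varepsilon,\ell$. For any method with $N$ calls, there are orthonormal $e_0,\dots,e_N$ and correct answers for (6), with $\varepsilon$-subgradients of norm at most $M$, such that $\langle y_N,e_N\rangle=0$.*

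*Proof.* When the method produces $y_n$, for $0\le n\le N$, choose a unit vector $e_n$ orthogonal to $e_0,\dots,e_{n-1},y_0,\dots,y_n$.

Let $n<N$. Whatever the later choices are, $y_n$ is orthogonal to $e_n,\dots,e_N$. So the vectors $g_n,\dots,g_{N-1}$ and $p_N+\beta e_N$ all have the same inner product with $y_n$. Put

$$A=\max\{M\langle g_0,y_n\rangle,\dots,M\langle g_n,y_n\rangle,\ell\}.$$

Then $f(y_n)=\max\{A,M\langle g_n,y_n\rangle+\varepsilon\}$ is already determined, and it is at most $A+\varepsilon$. Return this value and the slope of a piece attaining $A$. That piece is an affine minorant of $f$ within $\varepsilon$ of $f$ at $y_n$, so its slope lies in $\partial_\varepsilon f(y_n)$. $\square$

**Proposition 2.4.** *Consider the Euclidean case with $C=\mathbb R^d$, $d\ge2N+2$ and $0\le\varepsilon\le M^2/(2\mu)$. For every method with $N$ calls, there are $M$-bounded data for which*

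$$\|y_N-x^*\|^2\ge\frac{M^2}{\mu^2(1+\sqrt N)^2}+\frac\varepsilon\mu.$$

*Proof.* Put $\tau_n=1/(\sqrt N+n+1)$ for $0\le n\le N$. Since $(1+\tau_n)(1-\tau_{n+1})=1$, we have $m_n^2(1-\tau_n)=1-\tau_0$ for all $n$. By (5),

$$\langle g_i,p_N\rangle=\tau_0\quad(i<N),\qquad\tau_0-\|p_N\|^2=\frac{(1-\tau_0)\tau_N}{1-\tau_N}=\frac1{(1+\sqrt N)^2}.$$

Apply Lemma 2.3 with $\ell=-\infty$ and $\beta^2=(1+\sqrt N)^{-2}+\mu\varepsilon/M^2$. The vector $g=p_N+\beta e_N$ satisfies $\|g\|^2=\tau_0+\mu\varepsilon/M^2\le1$, so $f$ is $M$-Lipschitz.

At the point $-Mg/\mu$, every affine piece of (6) equals $-M^2\tau_0/\mu$. Thus $Mg$ is a subgradient there, which means that $x^*=-Mg/\mu$. Hence $\|y_N-x^*\|\ge\langle y_N-x^*,e_N\rangle=M\beta/\mu$. $\square$

**Remark 2.5.** In the Euclidean case with $C=\mathbb R^d$ and $\sigma=\sqrt N$, the output is

$$w_N=-\frac{v_0+\dots+v_{N-1}}{\mu(N+\sqrt N)}.$$

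The same shrinkage appears in the minimax estimator of a bounded mean due to Hodges and Lehmann [6].

## 3. Study of an algorithm optimal for the value

We now measure the error by $F(y)-F(x^*)$. This also controls the Bregman distance, since the inclusion $\lambda^{-1}(\nabla h(x)-\nabla h(x^*))\in\partial f(x^*)$ gives

$$D_h(y,x^*)\le\lambda\big(F(y)-F(x^*)\big)\qquad(y\in C).$$

Let $\mu\ge0$. For a parameter $\eta>0$, put $q=1+\mu\eta$ and

$$a_0=1,\quad s_0=0,\qquad a_{j+1}=a_j-\mu\eta s_j,\qquad s_{j+1}=s_j+a_j.$$

**Algorithm $B_2(h)$**

1. Input: $N\ge1$ and $\eta>0$ such that $a_0,\dots,a_N>0$.
2. For $n=0,\dots,N-1$, with $j=N-n$, do
3. $\quad$ choose $v_n\in\partial_{\varepsilon_n}f(x_n)$, with $\varepsilon_n\ge0$;
4. $\quad\gamma_n=\eta q^{j-1}s_j/a_j$;
5. $\quad x_{n+1}=P_{\gamma_n}\left(x_0+\dfrac{a_j(x_n-x_0)-\eta q^js_jv_n}{qa_{j-1}}\right)$.
6. End for. The output is $x_N$.

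The next lemma supplies admissible values of $\eta$.

**Lemma 3.1.**

*i. For $j\ge1$,*

$$a_j+\mu\eta s_j=qa_{j-1},\qquad s_j-a_j=qs_{j-1},\qquad a_j^2+\mu\eta s_j^2=s_{j+1}a_j-s_ja_{j+1}=q^j.\tag{7}$$

*ii. Let $\mu>0$ and $\eta_N=\mu^{-1}\tan^2\theta_N$. If $0<\eta\le\eta_N$, then $a_0,\dots,a_{N+1}>0$ and $\mu\eta s_{N+1}^2\le1$. If $\eta=\eta_N$, then*

$$\mu\eta s_{N+1}^2=1,\qquad a_{N+1}^2=q^{N+1}-1=2\Gamma_N.$$

*iii. $\Gamma_N\le\dfrac{\pi^2}{8(N+1)}$, and $N\Gamma_N\to\dfrac{\pi^2}8$.*

*Proof.* Part i follows from the recurrences, using induction for the last equality.

For ii, write $\sqrt{\mu\eta}=\tan\theta$ with $0<\theta\le\theta_N$. The recurrences say that $a_j+\mathrm i\,s_j\tan\theta=(1+\mathrm i\tan\theta)^j$. Therefore

$$a_j=\frac{\cos j\theta}{\cos^j\theta},\qquad\sqrt{\mu\eta}\,s_j=\frac{\sin j\theta}{\cos^j\theta},\qquad q=\frac1{\cos^2\theta},$$

and ii follows from (2).

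For iii, put $\varphi=(N+1)\theta_N<\pi/2$. Bernoulli's inequality gives

$$\sin^2\varphi=(1-\sin^2\theta_N)^{N+1}\ge1-\frac{\varphi^2}{N+1}.$$

Hence $2\Gamma_N=\cot^2\varphi\le\varphi^2/((N+1)\sin^2\varphi)\le\pi^2/(4(N+1))$. The displayed inequality also shows that $\varphi\to\pi/2$. Thus $2\Gamma_N=\cos^{-2(N+1)}\theta_N-1\sim(N+1)\theta_N^2\sim\pi^2/(4N)$. $\square$

**Theorem 3.2.** *Let $x_N$ be the output of $B_2(h)$. For any $\varepsilon_N\ge0$ and any $v_N\in\partial_{\varepsilon_N}f(x_N)$, which need not be computed,*

$$F(x_N)-F(x^*)\le\frac12\left(\frac1{\eta s_{N+1}^2}-\mu\right)R^2+\frac\eta2\sum_{n=0}^Nq^{N-n}\|v_n\|^2+\sum_{n=0}^N\frac{\varepsilon_n}{N-n+1}.\tag{8}$$

*In particular, if $\mu>0$, $\eta=\eta_N$, the subgradients are exact and the data are $M$-bounded, then*

$$F(x_N)-F(x^*)\le\Gamma_N\frac{M^2}\mu\le\frac{\pi^2M^2}{8\mu(N+1)}.\tag{9}$$

*Proof.* We compare the iterates with points that move from $x^*$ to $x_N$, a device due to Zamani and Glineur [15]. For $0\le n\le N$ and $j=N-n$, put $c_n=\eta q^j$ and $\kappa_n=a_j/s_{j+1}$. The numbers $a_0,\dots,a_N$ are positive and nonincreasing, and $s_{j+1}=a_0+\dots+a_j$. So $0<\kappa_n\le1/(j+1)$ and $\kappa_N=1$. Define

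$$z_{-1}=x^*,\qquad z_n=(1-\kappa_n)z_{n-1}+\kappa_nx_n,\qquad\Delta_n=z_n-z_{n-1}.$$

These points lie in $C$, $z_N=x_N$, and $x_n-z_n=(s_j/a_j)\Delta_n$.

Let $b_0=0\in\partial\psi(x_0)$. For $n<N$, step 5 gives $b_{n+1}\in\partial\psi(x_{n+1})$ with

$$qa_{j-1}(x_{n+1}+\gamma_nb_{n+1})=a_jx_n-c_ns_jv_n.\tag{10}$$

By convexity and Lemma 2.1, for $0\le n\le N$,

$$\Phi(z_n)-\Phi(z_{n-1})\le\kappa_n\big(\Phi(x_n)-\Phi(z_{n-1})\big)\le\langle v_n+b_n,\Delta_n\rangle+\kappa_n\varepsilon_n.\tag{11}$$

Introduce

$$E_n=\frac{\|\Delta_n\|^2+\mu\eta\|z_n\|^2}{2c_n},\qquad E_n'=\frac{\|\Delta_n-c_nv_n\|^2+\mu\eta\|z_n\|^2}{2c_n}.$$

Expanding the square gives

$$\langle v_n,\Delta_n\rangle=E_n-E_n'+\frac{c_n}2\|v_n\|^2.\tag{12}$$

We claim that, for $n<N$,

$$\langle b_{n+1},\Delta_{n+1}\rangle\le E_n'-E_{n+1}.\tag{13}$$

Put $U=qz_{n+1}-z_n$. Since $c_n=qc_{n+1}$ and $q=1+\mu\eta$, expansion shows that

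$$E_{n+1}=\frac{\|U\|^2+\mu\eta\|z_n\|^2}{2c_n}.$$

We have $z_{n+1}=(s_{j-1}z_n+a_{j-1}x_{n+1})/s_j$. So (7) gives

$$U=\frac{qa_{j-1}x_{n+1}-a_jz_n}{s_j},\qquad\frac{a_{j-1}}{a_j}U=\Delta_{n+1}+\mu\eta\frac{a_{j-1}}{a_j}x_{n+1}.$$

Substituting (10) in the first of these identities, we find

$$\Delta_n-c_nv_n=U+c_n\frac{a_{j-1}}{a_j}b_{n+1}.$$

Consequently

$$E_n'-E_{n+1}\ge\frac{a_{j-1}}{a_j}\langle b_{n+1},U\rangle\ge\langle b_{n+1},\Delta_{n+1}\rangle,$$

where the last step uses $\langle b_{n+1},x_{n+1}\rangle\ge0$. This proves (13).

Summing (11) and using (12) and (13), we obtain

$$\Phi(x_N)-\Phi(x^*)\le E_0-E_N'+\sum_{n=0}^N\left(\frac{c_n}2\|v_n\|^2+\kappa_n\varepsilon_n\right).$$

Since $c_N=\eta$, we have $E_N'\ge\frac\mu2\|x_N\|^2$. Since $x_0=0$, (7) gives

$$E_0=\frac{a_N^2+\mu\eta s_N^2}{2\eta q^Ns_{N+1}^2}R^2=\frac{R^2}{2\eta s_{N+1}^2}.$$

As $F=\Phi+\frac\mu2\|\cdot\|^2$, this proves (8).

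For (9), take an exact subgradient $v_N$ of norm at most $M$. Then use $\eta\sum_{j=0}^Nq^j=(q^{N+1}-1)/\mu$ and Lemma 3.1. $\square$

**Remark 3.3.** For a kernel that is only strictly convex, take $\mu=0$. Then $q=a_j=1$ and $s_j=j$, and $B_2(h)$ is the proximal subgradient method with linearly decreasing steps of [15, 10]. With $\eta=(N+1)^{-3/2}$, $M$-bounded data and $\max_n\varepsilon_n=o(1/\log N)$, (8) gives $F(x_N)\to F(x^*)$ as the budget $N$ grows. It follows that $x_N\to x^*$, because a closed convex function on $\mathbb R^d$ with a unique minimizer has compact sublevel sets.

We next show that (9) is exact. The same holds for the refinement available when a bound on $R$ is known. For $\mu>0$, put

$$W(\eta,r)=\frac{M^2}{2\mu}\big(q^{N+1}-1\big)+\frac12\left(\frac1{\eta s_{N+1}^2}-\mu\right)r^2.$$

**Proposition 3.4.** *Consider the Euclidean case with $C=\mathbb R^d$, $d\ge2N+2$, exact subgradients and $M$-bounded data. The smallest worst-case value of $F(y_N)-F(x^*)$ among methods with $N$ calls is $\Gamma_NM^2/\mu$. If it is also known that $R\le r$, where $r>0$, this value is $\min_{0<\eta\le\eta_N}W(\eta,r)$. In both cases $B_2(h)$ attains it.*

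*Proof.* The upper bounds follow from (8) and Lemma 3.1.

For the lower bounds, fix $0<\eta\le\eta_N$ and put $\tau_n=\mu\eta s_j/a_j$, where $j=N-n$. Then $\tau_n\ge0$, $\tau_N=0$ and $1-\tau_n=a_{j+1}/a_j>0$. By (7), $(1+\tau_n)(1-\tau_{n+1})=q$ for $n<N$. Therefore

$$m_n^2(1-\tau_n)=Kq^n\quad(0\le n\le N),\qquad K=\frac{a_{N+1}}{a_N}.$$

Consider the convex combination $g=s_{N+1}^{-1}\sum_{n=0}^Na_{N-n}g_n$. By (5),

$$s_{N+1}\big(1-\langle g_n,g\rangle\big)=K\left(\sum_{i<n}a_{N-i}q^i+q^ns_{N-n}\right).$$

When $n$ increases by one, the parenthesis on the right changes by $q^n(a_j+qs_{j-1}-s_j)=0$. It therefore always equals $s_N$. By (7),

$$\langle g_n,g\rangle=\|g\|^2=\frac{q^N}{a_Ns_{N+1}}\qquad(0\le n\le N).\tag{14}$$

Put $L=\eta s_{N+1}^2$, so that $\mu L\le1$, and put $r(\eta)=ML\|g\|$. By (14), $r(\eta)$ does not depend on the vectors $e_n$. Apply Lemma 2.3 with $\varepsilon=0$, $\beta=m_N$ and $\ell=-r(\eta)^2/L$. Then

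$$f(y)=\max\{M\langle g_0,y\rangle,\dots,M\langle g_N,y\rangle,\ell\}.$$

At the point $-MLg$ all these pieces equal $\ell$. The subdifferential there contains $0$ and $Mg$, hence also $\mu LMg$. Thus

$$x^*=-MLg,\qquad R=r(\eta),\qquad F(x^*)=-\frac{R^2}L+\frac\mu2R^2.$$

Since $y_N$ is orthogonal to $e_N$,

$$F(y_N)\ge M\langle p_N,y_N\rangle+\frac\mu2\|y_N\|^2\ge-\frac{M^2}{2\mu}\|p_N\|^2=\frac{M^2}{2\mu}(Kq^N-1).$$

By (14), $R^2/L=M^2\eta s_{N+1}q^N/a_N$. Combining these relations and using (7), we get

$$F(y_N)-F(x^*)\ge\frac12\left(\frac1L-\mu\right)R^2+\frac{M^2}{2\mu}\left(q^N\frac{a_{N+1}+\mu\eta s_{N+1}}{a_N}-1\right)=W(\eta,r(\eta)).$$

If no bound on $R$ is given, or if $r\ge r(\eta_N)$, take $\eta=\eta_N$. Then $W(\eta_N,\cdot)$ is the constant $\Gamma_NM^2/\mu$. Otherwise choose $\eta$ with $r(\eta)=r$, which is possible because $r(\eta)$ is continuous and tends to $0$ with $\eta$. In each case the lower bound equals one of the upper bounds, which must then be the smallest of them. $\square$

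For example, $\tan\theta_1=1/2$, so the exact error with one call is $9M^2/(32\mu)$.

Randomization does not improve the values (1). We prove this by the usual random rotation argument; see [14].

**Proposition 3.5.** *Consider the Euclidean case with exact subgradients, where $C$ is the ball of radius $M/\mu$ centred at $0$. Fix $N$, a number $c<1$, and one of the two error measures in (1). If $d$ is large enough, then for every randomized method with $N$ calls there are $M$-bounded data on which the expected error is at least $c$ times the value in (1).*

*Proof.* We may assume that $y_N\in C$. Use the function of Proposition 2.4 with $\varepsilon=0$, or that of Proposition 3.4 with $\eta=\eta_N$. In the second case $\mu L=1$, so the piece $\ell$ can be omitted without changing $x^*$. In both cases $x^*\in C$, and on $C$ the function has the form

$$f=M\max_{k\le N}\langle g_k',\cdot\rangle,\qquad g_k'=g_k\ (k<N),\qquad g_N'=p_N+\beta e_N,\qquad\beta\le1.$$

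Choose $(e_0,\dots,e_N)$ uniformly among orthonormal families. For $\delta>0$, present the method with

$$f_\delta=\max_{k\le N}\big(M\langle g_k',\cdot\rangle-k\delta\big)+\chi_C,$$

and return the slope of the first active piece.

Consider a simulated run in which the call at $y_n$ is answered using only the pieces $k\le n$. In this run, $y_n$ depends only on $e_0,\dots,e_{n-1}$ and the random choices of the method. Hence

$$\mathbb E\langle e_k,y_n\rangle^2\le\frac{M^2}{\mu^2(d-N)}\qquad(n\le k\le N).$$

So, with probability tending to $1$ as $d\to\infty$, uniformly over methods, all these inner products have absolute value at most $\delta/(2M(N+1))$.

For $k>n$, the vector $g_k'-g_n'$ is a combination of $e_n,\dots,e_N$ with coefficients in $[-1,1]$. On the event above, the pieces $k>n$ are therefore inactive at $y_n$, and the simulated run is the true run. On the same event $|\langle y_N,e_N\rangle|\le\delta/M$, so the earlier lower bounds for $f$ hold up to $O(\delta)$.

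Finally, $f-N\delta\le f_\delta\le f$ on $C$. Replacing $f$ by $f_\delta$ changes the gap in value by at most $N\delta$. By strong convexity, it moves the minimizer by at most $\sqrt{N\delta/\mu}$. Take $\delta$ small and then $d$ large. The claimed bound then holds on average over the orthonormal families, hence for one of them. $\square$

**Remark 3.6.** The proofs of (3) and (8) use only a decomposition $F=f+\psi+\frac\mu2\|\cdot-x_0\|^2$ with convex $f,\psi$ and $0\in\partial\psi(x_0)$. One may therefore take any $x_0\in C$, set $\psi=\chi_C$, and replace $f$ by $F-\frac\mu2\|\cdot-x_0\|^2$. Then $P_\gamma=P$, and in the algorithms and in (3) and (8), $v_n$ becomes

$$v_n+\lambda^{-1}\big(\nabla h(x_n)-\nabla h(x)\big)-\mu(x_n-x_0).$$

Each step then has the same cost as in [8].

**Remark 3.7.** Suppose that the $v_n$ are random and square integrable, and that the conditional mean of $v_n$ given $v_0,\dots,v_{n-1}$ lies in $\partial_{\varepsilon_n}f(x_n)$. In the proofs of (3) and (8), the subgradient property enters only through the inner product of $v_n$ with $Y$ or $\Delta_n$. These are square integrable functions of $v_0,\dots,v_{n-1}$, so the additional noise terms have mean zero.

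Thus (3) and (8) hold in expectation. So do (4) and (9), when $f$ is $M$-Lipschitz on $C$ and $\mathbb E\|v_n\|^2\le M^2$. Noiseless answers are a special case, so the values (1) remain optimal for such stochastic subgradients.

## 4. Study of the projected algorithm

We return to the algorithm $A_1(h)$ of [8]. It starts from any $x_0\in C$ and sets

$$x_{n+1}=P(x_n-\rho_nu_n),\qquad u_n=v_n+\lambda^{-1}\big(\nabla h(x_n)-\nabla h(x)\big),\qquad v_n\in\partial_{\varepsilon_n}f(x_n).$$

The error estimates of [8] and [9] are expressed through a bound $G$ on $\|u_n\|$. We now find the best constant for the value under that normalization.

**Theorem 4.1.** *Let $\mu>0$ and $N\ge1$. Put*

$$\omega=\frac{\pi}{2(N+1)},\qquad\delta_n=\cos n\omega-\cos(n+1)\omega,\qquad\rho_n=\frac{\delta_n\cos(n+1)\omega}{\mu\sin^2(n+1)\omega}.$$

*If $\|u_n\|\le G$ for $0\le n\le N$, then $A_1(h)$ satisfies*

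$$F(x_N)-F(x^*)\le\frac{\pi^2G^2}{8\mu(N+1)}+\sum_{n=0}^N\frac{\varepsilon_n}{N-n+1}.\tag{15}$$

*No family of methods with $N$ calls satisfies (15), for all $N$ and $d$, with a constant smaller than $\pi^2/8$. This holds even with exact subgradients and with $F$ $G$-Lipschitz on $C$.*

*Proof.* For $0\le n\le N$, put $\kappa_n=\delta_n/\cos n\omega$. With $j=N-n$, concavity of the sine gives

$$\kappa_n=1-\frac{\sin j\omega}{\sin(j+1)\omega}\le\frac1{j+1}.$$

Define $z_{-1}=x^*$ and $z_n=(1-\kappa_n)z_{n-1}+\kappa_nx_n$. Then $z_n\in C$ and $z_N=x_N$. Strong convexity gives

$$F(z_n)\le(1-\kappa_n)F(z_{n-1})+\kappa_nF(x_n)-\frac\mu2\kappa_n(1-\kappa_n)\|x_n-z_{n-1}\|^2,$$

$$F(x_n)-F(z_{n-1})\le\langle u_n,x_n-z_{n-1}\rangle-\frac\mu2\|x_n-z_{n-1}\|^2+\varepsilon_n.$$

Write $\xi_n=(x_n-z_{n-1})/\cos n\omega$ and $T_n=\mu\sin^2n\omega$. Combining the two inequalities, we obtain

$$\begin{aligned}F(z_n)-F(z_{n-1})-\kappa_n\varepsilon_n&\le\delta_n\langle u_n,\xi_n\rangle-\frac{T_{n+1}-T_n}2\|\xi_n\|^2\\&=\frac{T_n}2\|\xi_n\|^2-\frac{T_{n+1}}2\left\|\xi_n-\frac{\delta_nu_n}{T_{n+1}}\right\|^2+\frac{\delta_n^2\|u_n\|^2}{2T_{n+1}}.\end{aligned}\tag{16}$$

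We have $x_n-z_n=\cos((n+1)\omega)\,\xi_n$ and $P(z_n)=z_n$. Since $P$ is nonexpansive, for $n<N$,

$$\|\xi_{n+1}\|\le\left\|\xi_n-\frac{\delta_nu_n}{T_{n+1}}\right\|.$$

Also $T_0=0$ and $\delta_n\le\omega\sin(n+1)\omega$. Summing (16) over $0\le n\le N$ therefore gives

$$F(x_N)-F(x^*)\le\frac{(N+1)\omega^2G^2}{2\mu}+\sum_{n=0}^N\kappa_n\varepsilon_n,$$

which proves (15).

For sharpness, take the example of Proposition 3.4 with $\eta=\eta_N$. Restrict it to the ball $C$ of radius $r(\eta_N)=M\|g\|/\mu$ centred at $0$. The answers of Lemma 2.3 remain valid, and $x^*$ is unchanged. On $C$, the number $G=M(1+\|g\|)$ bounds both the Lipschitz constant of $F$ and the subgradients of $F$ formed from the slopes of $f$. By (14), Lemma 3.1 and $a_N\ge a_{N+1}$,

$$\|g\|^2\le\frac{(1+2\Gamma_N)\tan\theta_N}{\sqrt{2\Gamma_N}}=O(N^{-1/2}).$$

Thus $G/M\to1$, and the lower bound $\Gamma_NM^2/\mu$ is asymptotic to $\pi^2G^2/(8\mu N)$. $\square$

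## 5. Conclusion

The theorems of [8] give convergence to the proximal point, and an error of order $N^{-1/2}$ for strongly convex kernels. For such kernels and $M$-bounded data, we have obtained the best guarantees that hold in every dimension.

(i) $B_1(h)$ attains the exact minimax distance, including its dependence on a tolerance $\varepsilon\le M^2/(2\mu)$. With fixed $\sigma$, it also converges without the boundedness and summability hypotheses of [8], under the conditions of Theorem 2.2.i.

(ii) With exact subgradients, $B_2(h)$ attains the exact minimax error in value, with or without a known bound on $\|x^*-x_0\|$.

(iii) With suitable steps, the last iterate of $A_1(h)$ attains the optimal constant $\pi^2/8$.

The optimal parameters depend on $N$ and $\mu$. The lower bounds use the Euclidean kernel in dimension at least $2N+2$, so they do not exclude faster methods for a particular other kernel or when $N$ is large compared with $d$.
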